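# One Deformation Parameter per Layer Suffices: The Depth–Stability Law for Frozen Perturbed Hyperbolic Tangent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep networks of fixed width activated by the perturbed hyperbolic tangent $g_{q,\lambda}$. The weights are orthogonal and frozen, as are the input and output maps. Only one number $q_l$ in each layer is chosen. For $\lambda\le1$ these networks collapse to constants. For $\lambda$ slightly above $1$, they approximate compactly supported functions of any smoothness $r>0$, uniformly on $\mathbb R^d$, at the rate $L^{-2r/d}$ in the depth $L$, up to logarithms. This holds for almost every single matrix repeated in all layers, with every $q_l$ in an arbitrarily small prescribed neighbourhood of $1$. For independent random weights it holds for every $\lambda>1$, with the $q_l$ in a compact interval. The exponent is optimal, even among fully trained networks of fixed width with bounded parameters. If the $q_l$ may suffer relative errors $\delta\le L^{-C}$, the optimal error is $(L\min\{L,\log(1/\delta)\})^{-r/d}$, again up to logarithms.

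## 1. Introduction

Anastassiou [2] developed an approximation theory for the activation

$$g_{q,\lambda}(t)=\frac{e^{\lambda t}-qe^{-\lambda t}}{e^{\lambda t}+qe^{-\lambda t}},\qquad q,\lambda>0 .$$

Santos and Sales [1] ask how the steepness $\lambda$, the deformation $q$ and the depth $L$ together determine accuracy and stability. Their Theorem 3.3 asserts that a suitable choice of $q$ and $\lambda$ makes the error decay like a power of $L$. The argument given there bounds the error by a partial sum of a positive series, which does not tend to zero. The underlying question remains: can the activation parameters alone turn depth into accuracy, and at what rate?

When all weights are trained, the optimal rate for ReLU networks of fixed width is $L^{-2r/d}$ [3, 4]. The same exponent is attainable by tanh networks with unrestricted weights [4, 5]. Entropy lower bounds for bounded weights are given in [6].

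Less is known for frozen weights. Following the experiments in [7], Giannou, Rajput and Papailiopoulos [8] showed that a scale and a shift per neuron let a random ReLU network reproduce a smaller network. Williams et al. [9] proved universality with one bias per neuron, by switching off most neurons of a very wide layer. The closest work is that of Cuchiero, Larsson and Teichmann [10]. They interpolate finite data sets with five scalar controls acting on random vector fields and a trained output scale.

These results have three limitations:

- **Size of the control:** They train parameters at every neuron, or use several controls with no bound on their size.
- **Dependence on depth:** The frozen-weight results do not identify an optimal uniform rate.
- **Stability:** They do not quantify the accuracy lost when the trained parameters are imprecise.

Theorem 3.1 addresses all three:

- One scalar per layer suffices, and it may stay arbitrarily close to the unperturbed value $q=1$.
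- The threshold for convergence is $\lambda=1$, and the optimal exponent is $2r/d$.
- The tradeoff between depth, accuracy and parameter error is determined up to logarithms.

Storing many digits in one real parameter is the bit extraction idea of [12, 3]. Steering an unstable system by small perturbations is familiar from [13], and the critical role of unit gain in orthogonal tanh networks from [11]. We also use classical averaging, shadowing, Koenigs linearization and Whitney projection arguments. The main new steps are to make a frozen network perform arithmetic using one scalar control, and to extract exponentially fine digits although that arithmetic is only polynomially accurate.

## 2. Mathematical Foundations of Frozen Networks

Write $\mathbf 1=(1,\dots,1)^T$, let $\odot$ be the coordinatewise product, and let $\mathrm{Sym}$ be the space of real symmetric $w\times w$ matrices with the Frobenius norm. Note that $g_{q,\lambda}(t)=\tanh(\lambda t+\beta)$ with $\beta=-\frac12\log q$.

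**Definition 2.1 (Frozen network).** Fix $W_1,W_2,\ldots\in O(w)$ and numbers $\lambda,R>0$, $Q>1$. For $x\in\mathbb R^d$ put

$$z_0=(x,0)\in\mathbb R^w,\qquad z_l=g_{q_l,\lambda}(W_lz_{l-1})=\tanh(\lambda W_lz_{l-1}+\beta_l\mathbf 1),\qquad \mathcal N_\beta(x)=R\,(z_L)_1 .$$

The *controls* $\beta_l$ are *admissible* if $Q^{-1}\le q_l\le Q$.

Let $r=k+\alpha$ with $k$ a nonnegative integer and $0<\alpha\le1$. Let $\mathcal H^r$ consist of the functions in the unit ball of $C^{k,\alpha}(\mathbb R^d)$ that vanish outside $[0,1]^d$. The *error at tolerance* $\delta\ge0$ is

$$E_L(\delta)=\sup_{f\in\mathcal H^r}\ \inf_{\beta\text{ admissible}}\ \sup_{|\beta'-\beta|_\infty\le\delta}\ \sup_{x\in\mathbb R^d}|\mathcal N_{\beta'}(x)-f(x)| .$$

**Lemma 2.1 (Collapse).** *For any controls, the squared distance $D_l$ between two distinct trajectories satisfies*

$$D_l^{-1}\ge\lambda^{-2}D_{l-1}^{-1}+\frac1{6w}.\tag{1}$$

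*Hence the oscillation of $\mathcal N_\beta$ is at most $R\sqrt{6w}\,\big(\sum_{j=0}^{L-1}\lambda^{-2j}\big)^{-1/2}$.*

*Proof.* We have $|\tanh a-\tanh a'|\le2\tanh(|a-a'|/2)$ and $\coth^2t\ge t^{-2}+2/3$. So the activation turns a squared coordinate difference $s$ into at most $s/(1+s/6)$. This function is concave, so summing over coordinates gives $D_l\le\lambda^2D_{l-1}/(1+\lambda^2D_{l-1}/(6w))$. This is (1), and iteration gives the second claim. ∎

Call a layer *idle* if its control is zero. Let $\lambda>1$. Comparing with the zero trajectory in (1) shows that idle layers preserve the ball

$$\mathbb B_\lambda=\{z:|z|^2\le7w(1-\lambda^{-2})\},$$

and that a bounded number of them map all of $\mathbb R^w$ into it.

**Definition 2.2 (Loops).** Consecutive layers with chosen controls define a map $F$. We call $F$ a *loop* if $F(0)=0$. A loop is *conformal* if $DF(0)$ is a positive multiple of an orthogonal matrix. Its *quadratic part* is

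$$\Gamma_F(v)=\tfrac12DF(0)^{-1}D^2F(0)[v,v].$$

We use three elementary facts.

- **(F1)** A map made of $k$ layers extends holomorphically, in the state and the controls, to a $C^{-k}$-neighbourhood of the real points. Its derivatives of order at most three are bounded there by $C^k$. Here $C$ depends only on $w$ and an upper bound for $\lambda$.
- **(F2)** Reversing the signs of the controls of a loop replaces $F(z)$ by $-F(-z)$. This preserves $DF(0)$ and reverses $\Gamma_F$.
- **(F3)** For loops, $\Gamma_{G\circ F}(v)=\Gamma_F(v)+DF(0)^{-1}\Gamma_G(DF(0)v)$.

**Definition 2.3 (Steerable weights).** Let $\lambda>1$. Cut the layers into consecutive *blocks* of length $m$. Given $0<\kappa<1$ and $c_0>0$, a block is *good* if the following hold with admissible controls.

- **(G1)** For every $X\in\mathrm{Sym}$ with $\|X\|\le c_0$, some loop on the block has $DF(0)\in\kappa\,O(w)\,e^X$.
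- **(G2)** For every orthonormal pair $e,e'$, some loop has $DF(0)\in\kappa\,O(w)$ and $|\langle e',\Gamma_F(e)\rangle|\ge c_0$.
- **(G3)** At zero controls, $\partial_\beta F(0)$ has a right inverse of norm at most $1/c_0$.
- **(G4)** Some loop has $DF(0)\in\kappa\,O(w)$ and $|F(z)|\le\sqrt\kappa\,|z|$ on $\mathbb B_\lambda$.

The weights are *steerable* if there are $m,\kappa,c_0$ and $p>0$ such that $\lambda^m\kappa^{p/2}<1$ and, for all large $L$,

$$\text{any $k$ consecutive blocks in the first $L$ layers include at least $pk-4\log L$ good ones.}\tag{2}$$

## 3. Main Results

### 3.1 The depth–stability law

Call $W\in O(w)$ *regular* if the vectors $W^k\mathbf 1$ span $\mathbb R^w$ and the matrices $W^{-k}DW^k$, with $D$ diagonal, span $\mathrm{Sym}$. Here $k$ ranges over $\mathbb Z$. Almost every $W$ is regular, by Theorem 3.3.

**Theorem 3.1.** *There is an absolute constant $w_0$ with the following property. Let $d\ge1$, $r>0$ and $w\ge3d+w_0$. Consider any of the following settings, with suitable constants $\lambda_1>1$ and $Q_1$.*

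- **(A)** *All $W_l$ equal one regular matrix $W$, $Q>1$ is arbitrary, and $1<\lambda<\lambda_1(W,Q)$.*
- **(B)** *The $W_l$ are independent Haar matrices, $Q>1$ is arbitrary, and $1<\lambda<\lambda_1(w,Q)$.*
- **(C)** *The $W_l$ are independent Haar matrices, $\lambda>1$ is arbitrary, and $Q\ge Q_1(w,\lambda)$.*

*Fix $R\ge C_w(1-\lambda^{-2})^{-1/2}$, where $C_w$ depends only on $w$. Then, almost surely in (B) and (C), there are $c,C>0$ such that, for all large $L$ and all $0\le\delta\le L^{-C}$,*

$$c\,(Lb)^{-r/d}\le E_L(\delta)\le C\Big(\frac{Lb}{\log^4L}\Big)^{-r/d},\qquad b=\min\{L,\log(1/\delta)\}.\tag{3}$$

*In particular, $E_L(0)=L^{-2r/d+o(1)}$. If instead $\lambda\le1$, then $E_L(0)$ does not tend to zero, whatever the orthogonal weights, $Q$ and $R$.*

The last assertion follows from Lemma 2.1. The lower bound in (3) is Theorem 3.2. Theorems 3.3 and 3.4 show that the weights are steerable in each setting, and Theorem 6.1 derives the upper bound from steerability.

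### 3.2 The lower bound

**Theorem 3.2.** *The lower bound in (3) holds for all orthogonal weights, all $\lambda>1$, all large $L$ and $0\le\delta\le1/2$.*

*Proof.* For small $\varepsilon$, a uniform $\varepsilon$-net for $\mathcal H^r$ has at least $\exp(c\varepsilon^{-d/r})$ elements [14].

**Case 1: $\delta\ge e^{-L}$.** Rounding admissible controls to a grid of mesh $\delta$ is an allowed perturbation. So $(C/\delta)^L=e^{O(Lb)}$ networks form a $2E_L(\delta)$-net.

**Case 2: $\delta<e^{-L}$.** Rounding to mesh $(2\lambda)^{-L}$ changes the output by at most $R\sqrt w\,L2^{-L}$. So $e^{O(L^2)}$ networks form a net of radius $2E_L(\delta)+O(L2^{-L})$.

In both cases the entropy bound gives the claim. ∎

Case 2 also applies on $[0,1]^d$ when all weights and biases are trained in a bounded range. There are then $O(L)$ parameters, and the output is $C^L$-Lipschitz in them (compare [6]). Such training therefore cannot improve the exponent.

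### 3.3 Steering by arbitrarily small perturbations

**Theorem 3.3.** *Almost every $W\in O(w)$ is regular. The weights are steerable in setting (A), and almost surely in setting (B).*

*Proof.* **Genericity.** Regularity is the nonvanishing of suitable minors. By analyticity, it suffices to find one regular matrix in each component of $O(w)$.

Take a block diagonal matrix with at most one entry $1$, at most one entry $-1$, and rotation blocks whose angles, together with $\pi$, are rationally independent. Both determinants occur. Conjugate it by a generic rotation near $I$. The resulting $W$ has simple eigenvalues, and none of its eigenvectors $v_i$ is orthogonal to $\mathbf 1$ or to $e_1$. The projections onto its minimal invariant planes and lines still have linearly independent diagonals.

The first spanning condition follows at once. The orthogonal complement of the second span is invariant under conjugation by $W$ and consists of matrices with zero diagonal. Every complex eigenvector of this conjugation is a multiple of some $v_iv_j^T+v_jv_i^T$ or a combination of the projections. None has zero diagonal, so the complement is trivial.

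**Averaging.** Fix a regular $W$. Let $\Pi_k$ be the orthogonal projection of $\mathrm{Sym}$ onto $\{W^{-k}DW^k:D\text{ diagonal}\}$. The $\Pi_k$ are the conjugates of $\Pi_0$ by the powers of an orthogonal operator. By the mean ergodic theorem, their averages over $J$ consecutive indices converge to an operator $\mathcal L$, uniformly in the first index.

Clearly $\mathcal L(I)=I$. By regularity, a sum of sufficiently many consecutive $\Pi_k$ is positive definite. Hence $\mathcal L\ge\gamma_0$ for some $\gamma_0>0$. For an orthonormal pair $e,e'$, put $X=ee'^T+e'e^T$. Then

$$\langle e',\Pi_k(ee^T)e'\rangle=|W^ke\odot W^ke'|^2=\tfrac14\langle X,\Pi_kX\rangle ,$$

and averaging gives

$$\langle e',\mathcal L(ee^T)e'\rangle\ge\gamma_0/2.\tag{4}$$

**Elementary loops.** Set $\lambda=1$ for the moment and use the coordinates $v=W^{-k}z_k$. Layer $k$ becomes $v\mapsto W^{-k}\tanh(W^kv+\beta_k\mathbf 1)$. Any $w$ consecutive vectors $W^{-k}\mathbf 1$ form a basis, and these bases differ by orthogonal maps. By the implicit function theorem, $w$ layers can therefore move any small point to any other, with controls bounded by a constant times the sizes of the points.

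Given a small vector $a$, move $0$ to $a$, idle for $J$ layers, and return exactly to $0$. The preactivations in the idle layers are $W^ka+O_J(|a|^3)$. Those in the other $2w$ layers are $O(|a|)$, uniformly in $J$. Since $\tanh't=1-t^2+O(t^4)$ and $\frac12\tanh''t=-t+O(t^3)$, this loop satisfies

$$DF(0)=I-J\mathcal L(aa^T)+o(J)|a|^2+O_J(|a|^4),$$

$$\Gamma_F(e)=-J\mathcal L(ee^T)a+o(J)|a|+O_J(|a|^3)\qquad(|e|=1).$$

**Good blocks.** Let $U\in O(w)$ and $Y\in\mathrm{Sym}$ with $\|Y-I\|\le\rho$, where $\rho$ is small in terms of $\gamma_0$. Concatenate $w$ elementary loops whose vectors $a$ are the columns of $\epsilon Y^{1/2}U$. This gives a loop of length $m=w(J+2w)$, continuous in $Y$, with

$$\tfrac12\log\big(DF(0)^TDF(0)\big)=-J\epsilon^2\big(\mathcal L(Y)+o(1)\big),\tag{5}$$

$$\Gamma_F(e)=-J\epsilon\big(\mathcal L(ee^T)Y^{1/2}U\mathbf 1+o(1)\big).\tag{6}$$

The left sides do not change on returning to the original coordinates. Choose first $J$ large and then $\epsilon$ small. This makes the terms $o(1)$ as small as we wish, uniformly in $Y,U,e$, and makes the controls strictly admissible.

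Now fix $J$ and $\epsilon$. The construction depends continuously on $\lambda$ and the weights. The same estimates therefore hold for $\lambda$ near $1$ and all strings of matrices in a fixed neighbourhood $\mathcal G$ of $(W,\dots,W)$.

Put $\kappa=e^{-J\epsilon^2}$. By (5), the requirement in (G1) is the equation

$$Y=I-\mathcal L^{-1}\big(X/(J\epsilon^2)+o(1)\big).$$

Brouwer's theorem solves it in the ball $\|Y-I\|\le\rho$ whenever $\|X\|\le\gamma_0\rho J\epsilon^2/2$. Taking $X=0$ and $U\mathbf 1=\sqrt w\,e'$, we obtain (G2) from (4) and (6). Regularity gives (G3). By (F1), a loop with $X=0$ satisfies $|F(z)|\le\sqrt\kappa|z|$ on a fixed ball. That ball contains $\mathbb B_\lambda$ for $\lambda$ near $1$, which gives (G4).

**Counting.** In (A) every block is good, and we take $p=1$. In (B), let $2p>0$ be the Haar measure of $\mathcal G$. The number $\nu$ of blocks in $\mathcal G$ among $k$ given blocks satisfies

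$$\mathbb P(\nu\le pk-t)\le e^{pk-t}\,\mathbb Ee^{-\nu}\le e^{-t}.$$

Take $t=4\log L$ and sum over the at most $L^2$ runs of blocks. The Borel–Cantelli lemma gives (2). Finally, $\lambda^m\kappa^{p/2}<1$ for $\lambda$ near $1$. ∎

### 3.4 Steering at every supercritical steepness

**Theorem 3.4.** *The weights are almost surely steerable in setting (C).*

*Proof.* For a regular $W$, call the $w$ idle layers with matrices $W^{1-w},W,\dots,W$ an *injector*. Its derivative is $\lambda^wI$, and its $\partial_\beta F(0)$ is invertible. For $U\in O(w)$, form a loop from the following pieces, in order:

1. an idle layer with matrix $U$, followed by an injector;
2. two layers with matrix $I$ and controls $\pm(1,-\lambda\tanh1)$;
3. an injector, followed by an idle layer with matrix $U^T$.

Its derivative is a positive multiple of $I$. Only one layer has nonzero preactivation, and $\tanh''0=0$. This has two consequences. First, $\Gamma_F(e)=\mp c\,U^T(Ue\odot Ue)$ with $c>0$. Second, move the output of the first injector by $ta$, and let the second injector keep the loop closed. The derivative of $DF(0)$ at $t=0$ is then a nonzero multiple of $U^T\operatorname{diag}(a)U$.

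Choose finitely many $U_j$ such that the matrices $U_j^T\operatorname{diag}(a)U_j$ span $\mathrm{Sym}$. By compactness we can also arrange that

$$\max_j|\langle U_je',U_je\odot U_je\rangle|\ge c>0$$

for all orthonormal pairs. Concatenate their loops, and call the resulting string of matrices $\mathbf V$.

For every choice of signs the derivative is the same matrix $s_0I$, and

$$\beta\mapsto\big(F(0),\,DF(0)^TDF(0)\big)\in\mathbb R^w\times\mathrm{Sym}$$

is a submersion at the chosen controls. By the implicit function theorem, all nearby values remain attainable after small changes of the weights and of the starting point. By (F3), for each pair $e,e'$ some choice of signs makes $\langle e',\Gamma_F(e)\rangle$ at least a fixed positive constant.

Let $\mathcal G$ be a small neighbourhood of the string $(\mathbf V,I,I,\mathbf V)$. On a block in $\mathcal G$, choose the controls as follows.

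- Make the first part a loop near one of the reference loops, with derivative in $s_0O(w)$.
- Give the two middle layers the controls $(a,-\lambda\tanh a)$, where $a>0$. They send $0$ to a point near $0$, with derivative $\lambda^2\operatorname{sech}^2a$ times a matrix near $I$. Both statements are uniform in $a$.
- Use the last part to close the loop and put the total derivative in $\kappa\,O(w)e^X$, where $\kappa=s_0^2\lambda^2\operatorname{sech}^2a$.

This proves (G1). By (F2) and (F3), (G2) holds after reversing the controls of the first part if necessary. An injector gives (G3). The first middle layer is $C\operatorname{sech}^2a$-Lipschitz on $[-1,1]^w$, so $|F(z)|\le C\kappa|z|$ for all $z$.

The set $\mathcal G$ does not depend on $a$. Let $2p$ be its Haar measure, and take $a$ so large that (G4) holds and $\lambda^m\kappa^{p/2}<1$. All the controls used are bounded, which determines $Q_1$. Property (2) follows as in Theorem 3.3. ∎

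## 4. Arithmetic by Activation Perturbations

From now on the weights are steerable and $L$ is large. We write the state as $z=sPv$, where $s>0$ is the *scale*, $P\in O(w)$ is the *frame*, and the coordinates of $v$ are the *registers*.

**Lemma 4.1 (Conformal runs).** *Let $F_0,F_1,\dots$ be loops on consecutive blocks, each idle or with derivative in $\kappa O(w)$. Define scales and frames by $s_{j+1}P_{j+1}=DF_j(0)s_jP_j$, and put $\Sigma=\sum s_j$. For complex $v$ with $\Sigma|v|\le c$, the run acts on the registers by*

$$v\mapsto v+\sum_js_jP_j^T\Gamma_{F_j}(P_jv)+O(\Sigma^2|v|^3).\tag{7}$$

*For an infinite run with $\Sigma<\infty$, the map given by the first $j$ blocks is within $O(|v|^2\sum_{i\ge j}s_i)$ of a holomorphic limit.*

*Proof.* By (F1), block $j$ acts by $v\mapsto v+s_jP_j^T\Gamma_{F_j}(P_jv)+O(s_j^2|v|^3)$. By induction, all iterates stay within $O(\Sigma|v|^2)$ of $v$. Summing the increments proves both claims. ∎

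An *instruction* is either an affine map $v\mapsto Tv+\theta$, or the replacement of one register by the square of another. We call $\theta$ the *constant* of the instruction.

**Theorem 4.1 (Simulation).** *Fix $A\ge1$, and let $S=L^{-A'}$ with $A'$ sufficiently large. Take a block boundary, a frame $P$, and an instruction with coefficients at most $L^A$. There are admissible controls on the next $O(\log L)$ blocks and a frame $P'$ such that*

$$v\mapsto S^{-1}P'^TF(SPv)$$

*is within $L^{-A}$ of the instruction in $C^1(\{|v|\le L^A\})$.*

*An affine instruction can occupy any prescribed number of blocks in $[k_0,2k_0]$, for some $k_0=O(\log L)$. Its frame $P'$ does not depend on $\theta$, and its controls depend continuously on $\theta$.*

All blocks used are understood to lie within the first $L$ layers.

*Proof.* By Cauchy's estimate, it suffices to bound the error for complex $|v|\le2L^A$.

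**Case 1: affine instructions.** After changing $T$ by at most $L^{-3A}$ in operator norm, we may assume $\|T^{-1}\|_{\rm op}\le L^{3A}$. Take $k\in[k_0,2k_0]$ blocks, where $k_0$ is a large multiple of $\log L$, and put

$$j=\Big\lfloor\frac{km\log\lambda}{m\log\lambda-\log\kappa}\Big\rfloor .$$

Then $ck\le j\le pk/2$, and $s=\kappa^j\lambda^{m(k-j)}$ lies between two positive constants. By (2), there are more than $j$ good blocks. Write $T=sUe^X$ with $U$ orthogonal and $X$ symmetric. Since $\|X\|=O(\log L)$, we have $\|X\|/j\le c_0$ if $k_0$ is large enough.

In each of the first $j$ good blocks apply (G1) to $\tilde PX\tilde P^T/j$, where $\tilde P$ is the orthogonal factor accumulated so far, starting from $P$. Leave the other blocks idle. This gives a loop with $DF(0)P=P'T$ for some frame $P'$.

By (G3), controls of size $O(S|\theta|)$ in the last good block, linear in $\theta$, add $SP'\theta$ to first order. By (F1), the remaining error in the registers is at most $SL^{C}$, where $C$ does not depend on $S$. Take $S$ small.

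**Case 2: squaring.** We treat $v_2\leftarrow v_1^2$; other pairs of registers are the same. Let $\sigma_0=L^{-A_1}$ with $A_1$ large, and require $S<\sigma_0$. Below, $C_1$ depends only on the steerability constants.

Reserve $k_0$ blocks for a preliminary affine instruction. Then idle until a good block is reached at a scale $\sigma\ge\sigma_0$. By (2), $\sigma\le\sigma_0L^{C_1}$. The value of $\sigma$ is known in advance, since it depends only on the positions of the good blocks.

In this block apply (G2) to the first two columns of the current frame. In each later good block use a loop with derivative in $\kappa O(w)$, and idle elsewhere. Stop when the scale falls to some $s\in[\kappa S,S]$. By (2), the scale $i$ blocks after reaching $\sigma$ is at most $\sigma\lambda^{mi}\kappa^{pi-4\log L}$. So the run has $O(\log L)$ blocks and $\Sigma\le\sigma L^{C_1}$.

By (7), the run acts as

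$$v\mapsto v+\sigma\Gamma(v)+O(\sigma^2L^{2C_1}|v|^3),$$

where $\Gamma$ is quadratic with norm $O(L^{C_1})$. Reversing the controls of the (G2) block reverses only that block's term in the sum (7). We may therefore assume that $\gamma=\langle e_2,\Gamma(e_1)\rangle$ satisfies $|\gamma|\ge c_0$.

Before and after the run, apply Case 1 to the respective matrices

$$\operatorname{diag}(1,\sigma^2,\sqrt\sigma,\dots,\sqrt\sigma),\qquad (S/s)\operatorname{diag}(1,\sigma\gamma,\sqrt\sigma,\dots,\sqrt\sigma)^{-1}.$$

The factor $S/s$ restores the scale $S$. With these matrices applied exactly, the composition is

$$(v_1,v_1^2,v_3,\dots,v_w)+O\big(\sqrt\sigma\,L^{2C_1}(1+|v|)^3\big).$$

Choose $A_1$ to make this error small enough. Then choose the accuracy in Case 1, which fixes $k_0$. Choose $S$ last. ∎

Thus, for any program of instructions, **the timing and all the frames are independent of the constants**.

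**Definition 4.1 (Cheap maps).** A map, which may depend on $L$, is *cheap* if for every $A$ some program of $O(\log L)$ instructions computes it within $L^{-A}$ in $C^1$. We require all coefficients and register values to be $L^{O(1)}$. We also require all but boundedly many instructions to have bounded derivative along the exact computation. Scratch registers are cleared at the start and at the end.

The product of the instructions' local Lipschitz bounds is then $L^{O(1)}$. By the chain rule and Theorem 4.1, $O(\log^2L)$ layers realize a cheap map within any prescribed $L^{-A}$ in $C^1$. We call such a realization a *step*.

If the controls are perturbed by $\delta$, each simulated instruction changes by at most $\delta L^{O(1)}$, by (F1). Hence so does each step, provided $\delta$ is below a suitable power of $1/L$.

**Lemma 4.2.** *On sets of radius $L^{O(1)}$, the following maps and their compositions of bounded length are cheap.*

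1. *Sums, products, and $C^1$ splines in one variable of bounded degree with boundedly many knots, whose knots and coefficients are $L^{O(1)}$.*
2. *The sine and cosine.*
3. *A fixed $1$-Lipschitz function $Z$ with $|Z|\le1/4$ and $Z(t)=t-j$ whenever $j\in\mathbb Z$ and $|t-j|\le1/5$.*

*Each listed map needs only an absolute number of scratch registers.*

*Proof.* Products come from squares by polarization. A $C^1$ spline is a polynomial plus polynomial multiples of translates of $t|t|$. By rescaling, it suffices to treat $t|t|$ on $[-1,1]$.

Put $f_0(t)=t$ and $f_{k+1}=f_k(3-f_k^2)/2$. Each $f_k$ is odd, and is increasing and concave on $[0,1]$. On $(0,1]$, each iteration multiplies $(1-f_k)/f_k$ by at most $2/3$. Hence $t(1-f_k(t))\le(2/3)^k$. Concavity gives $tf_k'(t)\le2(1-f_k(t/2))$. So $t^2f_k(t)$ is within $6(2/3)^k$ of $t|t|$ in $C^1$. This proves item 1.

For item 2, square $1+it2^{-k}$ repeatedly, $k$ times. If $2^k\ge t^2$, all iterates have modulus at most $2$. The result is $e^{it}$ up to a $C^1$ error $O((1+t^2)2^{-k})$.

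For item 3, let $\psi$ be a $1$-Lipschitz spline that equals the identity on $[-0.96,0.96]$ and satisfies $|\psi|\le0.98$. Put $Z(t)=(2\pi)^{-1}\arcsin\psi(\sin2\pi t)$. Evaluate a Taylor polynomial of $\arcsin$ of degree $O(\log L)$ by Horner's rule. Its intermediate values are bounded.

All these maps have $L^{O(1)}$-Lipschitz derivatives, so cheapness passes to their compositions. ∎

## 5. Table Lookup Under Perturbations

Put $K=L^{\lceil2r\rceil}$. Let every step have $C^1$ accuracy $\eta=L^{-A}$ on $\{|v|\le L^3\}$. Call a quantity *negligible* if it is at most $\eta L^C$, with $C$ independent of $A$. We take $A$ so large that all negligible quantities below are $o(K^{-2})$.

The next theorem reads digits of size $K^{-h}$, far below $\eta$. This is possible because the simulation errors are known functions with small Lipschitz constants. The stored numbers can therefore be adjusted to them.

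**Theorem 5.1 (Lookup).** *Let $\log^2L\le n\le L/2$ and $1\le h\le n$. Let $|c_{ij}|\le1/10$ for $1\le i\le n$, $1\le j\le h$. There is a sequence of $h+3n$ steps, depending on the table $(c_{ij})$ only through its constants, with the following property.*

*Suppose that, up to negligible errors, the registers hold a number $y\in[1,n]$, a vector $u=(u_0,u_1,u')=(1,h-\tau,u')$, and zeros elsewhere. Suppose that $0\le\tau\le h$, that $u'$ is bounded, and that $y$ is an integer or $\tau=0$. Then:*

1. *At the end, $u'$ has changed negligibly and $|y|\le L^2$.*
2. *If initially $(y,\tau)=(i,j)$ with positive integers $i,j$, the final $y$ is within $1/K$ of $c_{ij}$.*

*This remains true if every step suffers an arbitrary further error of size $\eta K^{-h}$.*

*Proof.* Choose $C^1$ splines as follows.

- $\gamma$ is monotone, equals $1/K$ on $(-\infty,-\frac34]$, and equals $1$ on $[-\frac14,\infty)$.
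- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$.
- $\omega$ is monotone, equals $0$ on $(-\infty,\frac14]$, and equals $1$ on $[\frac12,\infty)$.
- $\mu(s)=K$ for $s\le1.1/K$, $\mu(s)=2-s$ for $s\ge1.2/K$, and $\frac32\le\mu\le K$ in between.

The ideal steps set the remaining registers $\zeta$ to zero. They act on $\xi=(y,u)$ in three phases:

$$\begin{aligned}
&\text{hide }(t=1,\dots,h):&&(y,u)\mapsto\big(y-Z(y),\ \gamma(u_1-t)\,u\big),\\
&\text{load }(i=1,\dots,n):&&\xi\mapsto\xi+\chi(y-i)\,\theta_i,\\
&\text{read }(2n\text{ times}):&&(y,u)\mapsto\big((1-\omega(u_0))Z(Ky)+\omega(u_0)y,\ \mu(u_0)\,u\big).
\end{aligned}$$

These maps are cheap. The vectors $\theta_i$ enter only as constants, written one coordinate at a time into a scratch register.

**Reference orbits.** Let $m_{it}$ be an integer nearest to $Kc_{it}$ for $1\le t\le h$, and let $m_{it}=0$ for the other $t\in\{0,\dots,2n\}$. Put

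$$\mathcal B_{it}=\{(y,u):|Ky-m_{it}|\le\tfrac15,\ |u|_\infty\le\eta\}.$$

We claim that the $\theta_i$ can be chosen so that, for every $i$, the simulated orbit of $(i,0,0)$ has $\xi\in\mathcal B_{it}$ after $t$ reading steps. These reference orbits are taken without the further errors.

Let $e$ be the unit vector of the register $y$. Restrict $\theta_i$ to the box $|\theta_i^y+i|\le1/K$, $|\theta_i^u|_\infty\le(n+3)\eta$. The orbit of $(i,0,0)$ triggers only the $i$-th loading step. After loading it is at

$$\big(ie+\theta_i+\epsilon_i(\theta),\ \epsilon_i'(\theta)\big),$$

where $\epsilon_i,\epsilon_i'$ are continuous, $|\epsilon_i|_\infty\le(n+2)\eta$ and $|\epsilon_i'|_\infty\le\eta$.

For $\xi\in\mathcal B_{it}$, the next simulated reading step is

$$(\xi,\zeta)\mapsto\big(K\xi-m_{it}e+a_t(\xi,\zeta),\ a_t'(\xi,\zeta)\big),$$

where $a_t,a_t'$ are continuous and bounded by $\eta$. The claim therefore follows from a solution of

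$$\begin{aligned}
\xi_{it}&=K^{-1}\big(\xi_{i,t+1}+m_{it}e-a_t(\xi_{it},\zeta_{it})\big),&\xi_{i,2n}&=0,\\
\zeta_{i,t+1}&=a_t'(\xi_{it},\zeta_{it}),&\zeta_{i0}&=\epsilon_i'(\theta),\\
\theta_i&=\xi_{i0}-ie-\epsilon_i(\theta).
\end{aligned}$$

On every $\mathcal B_{it}$ we have $|y|\le1/10+1/K$. Hence the right sides define a continuous self-map of the product of the boxes $\mathcal B_{it}$, the boxes $|\zeta_{it}|_\infty\le\eta$, and the boxes for the $\theta_i$. Brouwer's theorem proves the claim.

**Case 1: $\tau=0$.** All hiding factors equal $1$. Loading changes $u$ negligibly, and every reading factor is negligibly close to $1$. So $u$ changes negligibly in total. Also $|y|\le n+h+n(n+1)\le L^2$ throughout.

**Case 2: $y=i$ is an integer.** Let $\bar v$ be the $i$-th reference orbit, $v$ the actual orbit, $\Delta=v-\bar v$ and $s=\Delta u_0$. Let $g(v)$ be the factor multiplying $u$ in the current step, with $g=1$ during loading. Write $O^*(t)$ for a negligible multiple of $t$.

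We prove by induction over the steps that

$$s\ge K^{-h}/2,\qquad|\Delta|\le KL^2s .\tag{8}$$

Under (8), the simulation errors on the two orbits differ by $O^*(s)$, because they are $\eta$-Lipschitz. The further error is also $O^*(s)$. Since $\bar u$ is negligible and $g$ is $L^{O(1)}$-Lipschitz,

$$g(v)u-g(\bar v)\bar u=g(v)\Delta u+O^*(s).$$

In a hiding step, $y-Z(y)=i$ on both orbits, so the new $\Delta y$ is $O^*(s)$. In a loading step both orbits therefore have the same value of $\chi$, and $\Delta y$ changes by $O^*(s)$. With $+$ marking the values after a step, all three phases satisfy

$$\Delta u^+=g(v)\Delta u+O^*(s),\qquad\Delta\zeta^+=O^*(s).$$

As $g\ge1/K$, the ratio $s^+/(gs)$ is negligibly close to $1$, and $\Delta u/s$ changes negligibly. When reading begins, $s$ thus lies in $[K^{-h},1]$ up to a negligible relative error, and $\Delta y/s$ is negligible.

While $u_0\le1.1/K$, a reading step has $g=K$ and $|\Delta y^+|\le K|\Delta y|+O^*(s)$. So $\Delta y/s$ remains negligible. This stage lasts at most $h$ steps.

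After at most one more step, $u_0$ lies in $[1.2/K,1.3]$. From then on it follows $u_0\mapsto u_0(2-u_0)$ up to negligible errors. Throughout these later steps, $s\ge1/K$ and $|\Delta y|\le1$. There are at most $4n$ steps in all, so the accumulated errors are negligible and (8) persists.

The map $u_0\mapsto u_0(2-u_0)$ squares $1-u_0$, and at least $n-1$ such steps are available. So $s$ ends negligibly close to $1$. Since $\Delta u/s$ has changed negligibly, assertion 1 follows.

Finally, let $\tau=j$ be a positive integer. Exactly the last $j$ hiding factors equal $1/K$, and the others equal $1$. Exactly the first $j$ reading steps then have $g=K$. After them, $u_0$ is negligibly close to $1$ and $\Delta y$ is negligible. The reference point lies in $\mathcal B_{ij}$, where $|\bar y-c_{ij}|\le0.7/K$. In all later steps $\omega=1$, so $y$ changes negligibly. This proves assertion 2. ∎

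## 6. The Depth–Stability Theorem on the Infinite Domain

**Theorem 6.1.** *If the weights are steerable, $w\ge3d+w_0$ and $R\ge C_w(1-\lambda^{-2})^{-1/2}$, then the upper bound in (3) holds.*

*Proof.* Fix $K$ and $\eta$ as in Section 5. Then fix the accuracy of the instructions and a scale $S\le\eta$. With a small constant $c>0$, put

$$n=\Big\lfloor\frac{cL}{\log^2L}\Big\rfloor,\qquad h=\min\Big\{n,\Big\lfloor\frac{\log(1/\delta)}{2\log K}\Big\rfloor\Big\},\qquad N=\lfloor(nh)^{1/d}\rfloor .$$

For $\delta=0$ this means $h=n$. If $\delta\le L^{-C}$ with $C$ large, then $h\ge1$ and $K^{-h}\ge\sqrt\delta$. Perturbing the controls by $\delta$ therefore changes each step by at most $\eta K^{-h}$. By (F1), the same holds for the input and output stages below, which have $O(\log L)$ layers. Since $nh\ge c'Lb/\log^4L$, it suffices to reach the error $O(N^{-r})$.

**Input.** Idle until the layers after the first have mapped $\mathbb R^w$ into $\mathbb B_\lambda$. From then on use the loop (G4) in every good block, and idle elsewhere. These controls do not depend on $L$.

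By (2) and $\lambda^m\kappa^{p/2}<1$, the state after $j$ blocks tends to zero exponentially, uniformly in the input. By (2) again, the scales satisfy $\sum_{i\ge j}s_i\le Cj^Cs_j$. Lemma 4.1 therefore applies from some fixed block onward. Its limit map is $C^1$-close to the identity on a ball containing the states.

Every layer is a diffeomorphism onto its image. Hence the registers converge to $\Phi(z_1(x))$, where $\Phi$ is a smooth embedding of a neighbourhood of $[-1,1]^w$, independent of $L$. Stop when the scale first falls below $S$. This takes $O(\log L)$ blocks. At scale $S$, the registers now hold a known multiple of $\Phi(z_1(x))$, with factor in $[\kappa,1]$, up to a negligible error.

**Decoding.** Let $\mathcal X$ be the closure of $z_1(\mathbb R^d)$. Every point of $\mathcal X$ arises from some $z_1(x)$ by replacing some coordinates by $\pm1$. So $\mathcal X$ lies in finitely many smooth images of $\mathbb R^d$.

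The secant directions of $\Phi(\mathcal X)$ and the tangent directions of $\Phi\circ z_1$ thus form a set of dimension at most $2d$. A generic linear map $\pi:\mathbb R^w\to\mathbb R^{2d+1}$ annihilates none of them. Since $\mathcal X$ is compact, $\Psi=\pi\circ\Phi\circ z_1$ is an embedding of $\mathbb R^d$ with bounded image.

Choose smooth cutoffs $\psi_0,\psi_1$ with values in $[0,1]$ and support in $(-2,2)^d$. Let $\psi_0=1$ on $[0,1]^d$ and $\psi_1=1$ on the support of $\psi_0$. Put $x'=\psi_1(x)x$. Since $\Psi$ is an embedding, there is a smooth compactly supported $\Theta$, independent of $L$, with

$$\Theta(\Psi(x))=(x',\psi_0(x)).$$

Expand $\Theta$ in a Fourier series on a large cube. A partial sum with at most $\sqrt L$ terms has error smaller than every power of $1/L$. Accumulating the terms one at a time computes $(x',\psi_0(x))$ with negligible error in $O(\sqrt L)$ steps. This uses $3d+O(1)$ registers, and the approximation stage below uses $d+O(1)$.

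**Approximation.** Let $f_*$ be a function that vanishes outside $[0,1]^d$ and has bounded $C^r$ norm; it is specified below. Then $f_*(x)=\psi_0(x)f_*(x')$, so it suffices to compute $f_*(x')$.

Let $B$ be the centred cardinal B-spline of order $k\ge\max\{3,r+1\}$. It is $C^1$ and supported in $[-k/2,k/2]$. Spline quasi-interpolation [15] gives coefficients $|a_\nu|\le C_2$ with

$$\Big|f_*(x')-\sum_{\nu\in\mathbb Z^d}a_\nu\prod_{l=1}^dB(Nx_l'-\nu_l)\Big|\le CN^{-r}.\tag{9}$$

Split the sum into the residue classes $\nu\equiv\nu^0\pmod{10k}$, and add the classes to an accumulator one after another. For one class, put $t=(Nx'-\nu^0)/(10k)$ and define

$$\varkappa=\prod_l\omega\big(\cos2\pi t_l-\tfrac14\big),\qquad\phi=\varkappa\prod_lB\big(10k\,Z(t_l)\big),\qquad M=\sum_l\big(t_l-Z(t_l)+\lfloor N/2\rfloor\big)N^{l-1},$$

$$y=1+\sum_{i=1}^{n-1}\omega(M-ih+1),\qquad\tau=\varkappa\,\big(M-h(y-1)+1\big).$$

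These quantities are computed with negligible error in $O(n)$ steps. They have the following properties.

- Always $y\in[1,n]$. If $\varkappa=0$, then $\tau=0$.
- If $\varkappa\ne0$, every $t_l$ is within $1/6$ of an integer. Then $M\in\{0,\dots,nh-1\}$ encodes the nearest point $\nu$ of the class, $y=1+\lfloor M/h\rfloor$, and $\tau\in[0,h]$.
- If $\phi\ne0$, every $t_l$ is within $1/20$ of an integer, so $\varkappa=1$. Then $(y,\tau)$ is a pair of positive integers that determines $\nu$, and the class contributes exactly $a_\nu\phi$ to (9). If $\phi=0$, it contributes nothing.

Apply Theorem 5.1 to the table $a_\nu/(10C_2)$, filled up with zeros. Let $u'$ hold $x'$, $\psi_0(x)$ and the accumulator. Afterwards recompute $\phi$ and add $10C_2\,y\phi$ to the accumulator.

There are boundedly many classes, and $1/K\le N^{-r}$. After multiplication by $\psi_0(x)$, the first register therefore holds $f_*(x)+O(N^{-r})$, for every $x\in\mathbb R^d$. We have used $O(n\log^2L)$ layers, which is at most $L/2$ if $c$ is small.

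**Output.** Let $t$ now denote the first register, and let $\epsilon_2,\dots,\epsilon_w$ be signs. Squaring $t+\epsilon_j/2$ into register $j$ and subtracting constants produces

$$v(t)=(t,\ \epsilon_2t+t^2,\ \dots,\ \epsilon_wt+t^2).$$

The signs enter only as constants.

Choose $\ell$ such that $m$ divides $L-\ell$ and $1\le S\lambda^\ell<\lambda^m$. Multiply the registers by $(S\lambda^\ell)^{-1}$, and fill the layers up to $L-\ell$ with identity instructions. Their total error is negligible. The state is now $\lambda^{-\ell}Pv$ for some frame $P$, with $v$ negligibly close to $v(t)$. Leave the last $\ell$ layers idle.

Put $P_*=W_L\cdots W_{L-\ell+1}P$ and $\rho_0=\frac14(1-\lambda^{-2})^{1/2}$, and write $z_L=P_*G(v)$. For complex $|z|\le\frac12$ we have $|\tanh z-z|\le|z|^3$. So layer $L-j$ changes the rescaled state by at most $\lambda^{-2j}$ times the cube of its norm. By induction, $G$ is holomorphic for $|v|\le\rho_0$, with

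$$|G(v)-v|\le\frac{8|v|^3}{1-\lambda^{-2}}\le\frac{|v|}2 .$$

The frame $P_*$ does not depend on the constants of the program. In particular it does not depend on $f_*$ or on the signs. Choose the signs to match those of the first row of $P_*$, relative to its first entry. Then

$$H(t)=\big(P_*G(v(t))\big)_1$$

satisfies $H(0)=0$ and $|H'(0)|\ge1$. It is holomorphic and bounded by $2\rho_0$ for $|t|\le\rho_0/(2\sqrt w)$. By Cauchy's estimate and Rouché's theorem, it has a holomorphic inverse on a disc of radius $c_w\rho_0$, with values in the disc $|t|\le\rho_0/(4\sqrt w)$.

Take $C_w=8/c_w$. For $f\in\mathcal H^r$, put $f_*=H^{-1}\circ(f/R)$. This function is real, vanishes outside $[0,1]^d$, and has $C^r$ norm bounded independently of $f$ and $L$. For every allowed perturbation of the controls, the output is

$$R\,H\big(f_*(x)\big)+O(N^{-r})=f(x)+O(N^{-r}),$$

uniformly on $\mathbb R^d$. This proves Theorem 6.1 and completes the proof of Theorem 3.1. ∎

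## 7. Results

In the settings of Theorem 3.1, the parameters play the following roles.

- **Steepness (Lemma 2.1).** The oscillation of the output decays exponentially for $\lambda<1$ and is $O(L^{-1/2})$ for $\lambda=1$. For $\lambda>1$, convergence forces $R\ge c(1-\lambda^{-2})^{-1/2}$. Our hypothesis on $R$ therefore has the right order as $\lambda\downarrow1$.
- **Deformation (Theorems 3.3 and 3.4).** Near the threshold, any neighbourhood of $q=1$ suffices. For independent weights, a compact range suffices at every $\lambda>1$.
- **Depth (Theorems 3.2 and 6.1).** For every $r>0$, fractional orders included,
$$cL^{-2r/d}\le E_L(0)\le C\,(L/\log^2L)^{-2r/d}.$$
- **Stability (Theorem 3.1).** Tolerance $\delta=L^{-C}$ gives the exponent $r/d$. For $0<a\le1$, tolerance $\delta=\exp(-L^a)$ gives exactly the exponent $(1+a)r/d$.

## 8. Conclusions

1. **Activation parameters alone give the optimal exponent.** One deformation per layer of a frozen network matches the best exponent obtainable by training all parameters in a bounded range.
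2. **The rate depends on the dimension.** At fixed width and with bounded parameters, the dimension-free depth rate stated in [1] cannot hold in general. The correct exponent is $2r/d$.
3. **Accuracy is governed by depth times precision.** Up to logarithms, each layer contributes $\min\{L,\log(1/\delta)\}$ usable bits.

These are existence results and say nothing about gradient training. The constants and the width have not been optimized. The logarithmic gap in (3) and the case of non-orthogonal weights remain open.

## 9. List of Symbols

| Symbol | Description |
|---|---|
| $g_{q,\lambda}$ | Perturbed hyperbolic tangent |
| $\beta_l=-\frac12\log q_l$ | Control of layer $l$ |
| $Q$, $R$ | Bound on the deformations; fixed output gain |
| $L$, $w$, $d$ | Depth, width, input dimension |
| $\mathcal H^r$ | Hölder functions of norm at most $1$ supported in the unit cube |
| $E_L(\delta)$ | Optimal uniform error at tolerance $\delta$ |
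| $\Gamma_F$ | Quadratic part of a loop |
| $m,\kappa,c_0,p$ | Steerability constants |
| $S$, $P$, $\eta$ | Working scale, frame, accuracy of a step |
| $n$, $h$, $K$ | Rows, columns and base of a table |
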